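\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CBO}{\mathrm{CBO}}
\newcommand{\lCBO}{\underline{\mathrm{CBO}}}
\newcommand{\uCBO}{\overline{\mathrm{CBO}}}
\newcommand{\gs}{g^{\star}}
\newcommand{\Fp}{\mathcal{F}_{+}}
\DeclareMathOperator{\conv}{conv}

\title{A Complete Family of Maxitive Donsker-Varadhan Formulae\\ for Possibilistic Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference rests on the Donsker-Varadhan formula, whose only optimizer is the posterior. In possibility theory, Singh et al.\ obtained two maxitive counterparts of this formula, based on a lower and an upper consistency bound. Neither bound determines the posterior, and both can be infinite at every other member of a Gaussian family that contains it. In this work, we extend their theorem to a family of formulae indexed by a function $K$ on the real line, the two known ones being $K\equiv1$ and $K\equiv0$. We then prove that the family is complete: on problems where the known bounds are finite, it contains every objective that is invariant under relabelling, exact at the posterior, additive over independent problems and continuous in the loss. We give necessary and sufficient conditions on $K$ for a lower or upper bound, for uniqueness of the optimizer, for monotonicity in the loss and for data processing. Finally, we exhibit lower and upper bounds that have the posterior as their unique and stable optimizer, and whose gaps on Gaussian location families are constant multiples of the Kullback-Leibler divergence.
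\end{abstract}

\section{Introduction}

Variational inference (VI) replaces the computation of a posterior by the optimization of a bound on the evidence \citep{blei}. Its justification is the formula of \citet{dv}. The evidence lower bound (ELBO) falls short of the log-evidence by the Kullback-Leibler (KL) divergence to the posterior. This gap vanishes only at the posterior, adds up over independent problems, and shrinks when parameters are marginalized out.

Possibility theory \citep{zadeh} describes an unknown parameter by a function with supremum one, so that maximization takes over the role of integration. \citet{singh} proved a maxitive Donsker-Varadhan (DV) theorem for this setting. It expresses the logarithm of the normalizing constant as the maximum of a lower consistency bound (CBO) and as the minimum of an upper one. These two bounds have since been used for prediction \citep{ni} and unlearning \citep{montcho}, and interpreted in terms of information conservation \citep{hc}.

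The maxitive theorem gives less than the classical one. Every candidate below the posterior maximizes the lower CBO, and every candidate above it minimizes the upper CBO, including the uninformative one. The two bounds can be combined to isolate the posterior, but the combination is infinite as soon as one of them is. This already happens for two normal possibility functions with the same covariance and different means. We therefore ask which other maxitive DV formulae exist, and which of the classical properties they can have.

\paragraph{Contributions.} We attach to each candidate a measure on $\R$, its \emph{spectrum}, and use it to define an objective $\CBO_K$ for a bounded function $K$. Theorem~\ref{thm:main} says which $K$ give a DV formula, computes the gap and the optimizers, and characterizes uniqueness. It contains the theorem of \citet{singh}. It also provides a converse: four axioms force an objective to be some $\CBO_K$ wherever the two known bounds are finite. Theorem~\ref{thm:shape} identifies monotonicity in the loss and data processing with convexity properties of $K$. Corollary~\ref{cor:explicit} gives explicit formulae whose gaps have all three properties of the KL divergence listed above. We also prove two obstructions. Uniqueness is incompatible with monotonicity in the loss, and no additive bound can assign a finite nonzero gap to a wrong covariance when the mean is correct.

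\paragraph{Outline.} Section~\ref{sec:primer} fixes notation and Section~\ref{sec:known} recalls the known theorem. Section~\ref{sec:main} states our main results, Section~\ref{sec:exp} applies them to exponential families, and Section~\ref{sec:disc} discusses their limitations. Related work is in Appendix~\ref{app:related} and the proofs are in Appendix~\ref{app:proofs}.

\section{Background on Possibility Theory}
\label{sec:primer}

A possibility function on a nonempty set $\Theta$ is a map $f:\Theta\to[0,1]$ with $\sup f=1$. We write $\mathcal F(\Theta)$ for the set of these maps, $\Fp(\Theta)$ for the strictly positive ones, and $f\preceq g$ for pointwise inequality. Independent quantities are described by the product $(f\otimes f')(\theta,\theta')\doteq f(\theta)f'(\theta')$. The \emph{marginal} of a bounded function $f$ under a surjection $T:\Theta\to\Psi$ is $f^T(\psi)\doteq\sup\{f(\theta):T(\theta)=\psi\}$. On $\R^d$, the normal possibility function with mean $\mu$ and covariance $\Sigma\succ0$ is
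\[
\overline{\mathrm N}(\theta;\mu,\Sigma)\doteq\exp\big(-\tfrac12(\theta-\mu)^{\intercal}\Sigma^{-1}(\theta-\mu)\big).
\]
A dagger denotes the Legendre transform, and $s_+\doteq\max\{s,0\}$.

\section{Possibilistic Inference and the Two Consistency Bounds}
\label{sec:known}

Given a prior $\pi\in\Fp(\Theta)$ and a loss $\ell:\Theta\to\R$, let
\[
w\doteq e^{-\ell}\pi,\qquad Z\doteq\sup_{\theta\in\Theta}w(\theta),\qquad \gs\doteq w/Z .
\]
We assume throughout that the \emph{consistency} $Z$ is finite, so that the posterior $\gs$ exists. For a candidate $g\in\Fp(\Theta)$, the log-ratio and the two known bounds are
\[
X\doteq-\ell-\log\frac g\pi=\log\frac wg,\qquad \lCBO(g)\doteq\inf_\Theta X,\qquad \uCBO(g)\doteq\sup_\Theta X .
\]
Candidates that vanish somewhere are treated in Remark~\ref{rem:zeros}.

\begin{theorem}[{\citealp[Theorem 2]{singh}}]
\label{thm:known}
It holds that $\log Z=\max_g\lCBO(g)=\min_g\uCBO(g)$. The maximizers are the candidates $g\preceq\gs$, and the minimizers are the candidates $g\succeq\gs$.
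\end{theorem}

We call the triple $P=(\Theta,w,g)$ an \emph{instance}. Any bounded positive $w$ can occur. The instance is \emph{bounded} if $X$ is bounded, that is, if both known bounds are finite. Products and marginals of instances are
\[
P\otimes P'\doteq(\Theta\times\Theta',w\otimes w',g\otimes g'),\qquad P^T\doteq(\Psi,w^T,g^T).
\]
An \emph{objective} assigns a real number $B(P)$ to every bounded instance. We consider four properties, all of which hold for $\lCBO$ and $\uCBO$.
\begin{enumerate}[label=(A\arabic*),itemsep=.1em]
\item \emph{Invariance.} Relabelling $\Theta$ by a bijection does not change $B$.
\item \emph{Exactness.} $B(P)=\log Z$ when $g=\gs$.
\item \emph{Additivity.} $B(P\otimes P')=B(P)+B(P')$.
\item \emph{Continuity.} $B(\Theta,w_n,g)\to B(\Theta,w,g)$ when $\log w_n\to\log w$ uniformly.
\end{enumerate}

\section{Spectral Bounds and the Complete Family of Maxitive Formulae}
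\label{sec:main}

The two known bounds only record the endpoints $a\doteq\inf X$ and $b\doteq\sup X$. To use the values in between, consider the log-consistency along the geometric path through $g$ and $w$,
\begin{equation}
\Gamma(t)\doteq\log\sup_{\theta\in\Theta}g(\theta)^{1-t}w(\theta)^t=\sup_{\theta\in\Theta}\{tX(\theta)+\log g(\theta)\},\qquad t\in\R .
\end{equation}
This convex function may take the value $+\infty$. It satisfies $\Gamma(0)=0$ and $\Gamma(1)=\log Z$. Its Legendre transform $J\doteq\Gamma^\dagger$ is finite on $(a,b)$, where it has a nondecreasing right derivative $\tau$. The \emph{spectrum} of the instance is the Borel measure
\begin{equation}
\sigma(I)\doteq\mathrm{Leb}\{x\in(a,b):\tau(x)\in I\},\qquad I\subseteq\R .
\end{equation}
Its total mass is $b-a\in[0,\infty]$. Rescaling $w$ only translates $J$, so $\sigma$ depends on $g$ and $\gs$ alone. When $\Gamma$ is finite everywhere, $\sigma$ is the distributional derivative $\Gamma''$ (Lemma~\ref{lem:spectrum}).

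A \emph{profile} is a bounded Borel function $K:\R\to\R$. It is \emph{regular} if it is continuous on $\R\setminus\{0\}$. It is \emph{one-sided} if $K\ge U$ everywhere or $K\le U$ everywhere, where
\[
U(s)\doteq\min\{s_+,1\}.
\]
We define the \emph{spectral consistency bound} by
\begin{equation}
\label{eq:def}
\CBO_K(g)\doteq x+\int_x^b\big(1-K(\tau(y))\big)\dd y-\int_a^xK(\tau(y))\dd y ,
\end{equation}
for any $x\in(a,b)$, and by $\CBO_K(g)\doteq a$ if $a=b$. On bounded instances this is $b-\int K\dd\sigma$. For one-sided $K$, we will see that it is a well-defined extended real number on every instance, independent of $x$.

\begin{theorem}[Spectral maxitive Donsker-Varadhan formula]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Formulae.} Let $K$ be a one-sided profile. For every set $\Theta$, every $\pi\in\Fp(\Theta)$ and every $\ell:\Theta\to\R$ with $Z<\infty$,
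\begin{subequations}
\begin{align}
\log\sup_{\theta\in\Theta}e^{-\ell(\theta)}\pi(\theta)&=\max_{g\in\Fp(\Theta)}\CBO_K(g)&&\text{if }K\ge U,\label{eq:max}\\
\log\sup_{\theta\in\Theta}e^{-\ell(\theta)}\pi(\theta)&=\min_{g\in\Fp(\Theta)}\CBO_K(g)&&\text{if }K\le U.\label{eq:min}
\end{align}
\end{subequations}
The gap at any candidate is
\begin{equation}
\label{eq:gap}
|\log Z-\CBO_K(g)|=D_K(g\,\|\,\gs)\doteq\int|K-U|\dd\sigma ,
\end{equation}
so the optimizers are the candidates with $\sigma(\{K\ne U\})=0$. For any profile that violates the condition in \eqref{eq:max} or \eqref{eq:min}, the corresponding formula fails on a two-point set.

\item \emph{Uniqueness and stability.} For one-sided $K$, the posterior is the only optimizer in every problem if and only if $K-U$ has no zero. If $r>0$ and $c_r\doteq\inf_{[-r,1+r]}|K-U|>0$, then every candidate satisfies
\begin{equation}
\label{eq:stab}
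\sup_{\theta\in\Theta}|g(\theta)-\gs(\theta)|\le\frac{D_K(g\,\|\,\gs)}{c_r}+\frac1{er}.
\end{equation}

\item \emph{Completeness.} An objective $B$ satisfies (A1)--(A4) if and only if there is a regular profile $K$ such that $B=\CBO_K$ on all bounded instances. This profile is unique.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:direct} and~\ref{app:converse}. Part (iii) assumes no monotonicity, convexity or data processing, and it does not assume that $B$ is a bound. In part (ii), if $K-U$ is continuous and has no zero, letting $r$ grow shows that every optimizing sequence converges uniformly to the posterior, at a rate independent of $\Theta$, $\pi$ and $\ell$.

\textbf{Recovering the known formulae:} Taking $K\equiv1$ and $K\equiv0$ in \eqref{eq:def} gives $\lCBO$ and $\uCBO$. The optimality conditions become $\sigma((-\infty,1))=0$ and $\sigma((0,\infty))=0$. We show in Appendix~\ref{app:direct} that these mean $g\preceq\gs$ and $g\succeq\gs$. Each known bound thus ignores a half-line of the spectrum, which explains its many optimizers. The affine combinations of the two known bounds are exactly the constant profiles.

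\textbf{Relationship with R\'enyi VI:} For $t\neq0$, let $K_t$ be the distribution function of the uniform law between $0$ and $t$. Then $\CBO_{K_t}=\Gamma(t)/t$, a maxitive form of the R\'enyi bound of \citet{li}. It is a lower bound for $t\le1$ and an upper bound for $t\ge1$. For $t\notin[0,1]$ it is a known CBO evaluated at the tempered candidate $g^{1-1/t}$. The profiles $K_t$ have four pointwise limits,
\[
K_{-\infty}=1,\qquad K_{0^-}=\mathbf 1_{[0,\infty)},\qquad K_{0^+}=\mathbf 1_{(0,\infty)},\qquad K_{+\infty}=0 .
\]

We next consider two further properties of the ELBO. An objective is \emph{monotone} if increasing the loss pointwise, with $\pi$ and $g$ fixed, never increases it. A bound satisfies \emph{data processing} if its gap at $P^T$ never exceeds its gap at $P$.

\begin{theorem}[Monotonicity and data processing]
\label{thm:shape}
Let $K$ be a regular profile.
\begin{enumerate}[label=(\roman*)]
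\item $\CBO_K$ is monotone on bounded instances if and only if $0\le K\le1$, $K$ is convex on $(-\infty,0]$ and $K$ is concave on $[0,\infty)$. Equivalently, $K$ is a probability mixture of the $K_t$ and their four limits.
\item Let $K$ be one-sided. Then $\CBO_K$ satisfies data processing on finite parameter sets if and only if $|K-U|$ is convex on $(-\infty,0]$, concave on $[0,1]$ and convex on $[1,\infty)$. In that case, data processing and additivity hold on all instances, bounded or not.
\item If the conditions in (ii) hold and $K$ is continuous at $0$, then the gap of any instance is the supremum of the gaps of its finite marginals. Hence $\CBO_K$ is the tightest extension of its values on bounded instances that satisfies data processing.
\end{enumerate}
\end{theorem}

\textbf{Uniqueness versus monotonicity:} Under (A1)--(A3), adding a constant to the loss subtracts that constant from $B$, so monotonicity implies (A4). Theorems~\ref{thm:main} and~\ref{thm:shape} therefore list all monotone objectives satisfying (A1)--(A3). A monotone lower bound has $K(1)=U(1)$ and a monotone upper bound has $K(0)=U(0)$, so neither can always single out the posterior. Data processing, in contrast, is compatible with uniqueness.

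\begin{corollary}[Explicit formulae with a unique optimizer]
\label{cor:explicit}
Let
\[
\mathcal B_+(g)\doteq\int_0^\infty e^{-u}\big\{\Gamma(-u)+\Gamma(1+u)\big\}\dd u,\qquad
\mathcal B_-(g)\doteq4\int_0^1\Gamma(t)\dd t-\mathcal B_+(g).
\]
Then
\[
\log Z=\max_{g\in\Fp(\Theta)}\mathcal B_-(g)=\min_{g\in\Fp(\Theta)}\mathcal B_+(g).
\]
In each formula, $\gs$ is the only optimizer, and every optimizing sequence converges to $\gs$ uniformly. Both bounds are additive and satisfy data processing on all instances. Their profiles are $U\mp\phi_\pm$, where
\[
\phi_+(s)=e^{-\operatorname{dist}(s,[0,1])},\qquad\phi_-(s)=\phi_+(s)+2\big(s(1-s)\big)_+ .
\]
\end{corollary}

\begin{remark}
\label{rem:zeros}
Suppose that $g\in\mathcal F(\Theta)$ vanishes somewhere. In \eqref{eq:min}, set $\CBO_K(g)=+\infty$. In \eqref{eq:max}, set $\CBO_K(g)=-\infty$ if $K(1)>1$, and evaluate \eqref{eq:def} on the support of $g$ if $K(1)=1$. Restriction cannot increase $Z$, so both formulae and the uniqueness criterion then hold over all of $\mathcal F(\Theta)$. For $K\equiv1$ and $K\equiv0$, these values agree with those of \citet{singh}.
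\end{remark}

\section{Spectral Bounds with Exponential Families}
\label{sec:exp}

We now compare the bounds on conjugate families of the form used by \citet{singh}. Let $\Theta=\R^d$, let $A:\R^d\to\R$ have a Legendre transform that is finite and twice continuously differentiable on $\R^d$, and put
\[
g_\lambda(\theta)\doteq\exp\big(\lambda^{\intercal}\theta-A^\dagger(\lambda)-A(\theta)\big).
\]
The proofs for this section are in Appendix~\ref{app:exp}.

\begin{proposition}
\label{prop:exp}
Suppose that $\gs=g_{\lambda^\star}$, and let $v\doteq\lambda^\star-\lambda\ne0$. Then $\lCBO(g_\lambda)=-\infty$ and $\uCBO(g_\lambda)=+\infty$, whereas every one-sided profile satisfies
\[
D_K(g_\lambda\,\|\,\gs)=\int_\R|K(t)-U(t)|\;v^{\intercal}\nabla^2A^\dagger(\lambda+tv)\,v\dd t .
\]
In particular, for $g=\overline{\mathrm N}(\cdot\,;\mu,\Sigma)$ and $\gs=\overline{\mathrm N}(\cdot\,;\mu^\star,\Sigma)$ with $\mu\neq\mu^\star$,
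\[
D_K(g\,\|\,\gs)=\|K-U\|_{L^1(\R)}\,(\mu-\mu^\star)^{\intercal}\Sigma^{-1}(\mu-\mu^\star).
\]
\end{proposition}

The known bounds therefore cannot rank the incorrect members of such a family. On a Gaussian location family, the gaps of $\mathcal B_+$ and $\mathcal B_-$ are $6$ and $20/3$ times the KL divergence between the corresponding normal distributions, because $\int\phi_+=3$ and $\int\phi_-=10/3$. The next result shows that no additive bound does the same for covariances.

\begin{proposition}
\label{prop:cov}
Let $B$ be defined on all instances and satisfy (A1)--(A3), with values always in $[-\infty,\log Z]$ or always in $[\log Z,+\infty]$. If $g$ and $\gs$ are normal possibility functions with the same mean, then the gap $|\log Z-B|$ is $0$ or $+\infty$.
\end{proposition}

\section{Discussion}
\label{sec:disc}

On bounded instances, an objective satisfying (A1)--(A3) sees a candidate only through its spectrum. Under (A4), choosing a maxitive DV formula amounts to choosing how much weight each part of the spectrum receives. The sign of $K-U$ decides the direction of the bound, its zeros decide the optimizers, and its convexity decides data processing.

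\paragraph{Limitations.} The classification concerns objectives that depend on the prior and the loss through $e^{-\ell}\pi$, as the ELBO does. The formulae hold on all instances, but the converse is proved on bounded ones. Beyond these we only have the extremal property in Theorem~\ref{thm:shape}(iii). Axiom (A4) cannot be dropped: subtracting from $\log Z$ the mass of the absolutely continuous part of $\sigma$ gives a lower bound that satisfies (A1)--(A3) and has no profile. Finally, each value of $\Gamma$ requires an optimization over $\Theta$. We report no experiments and claim no computational gain.

\begin{thebibliography}{99}
\bibitem[Ahmadi-Javid(2012)]{evar} Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. \emph{J. Optim. Theory Appl.}, 155:1105--1123.
\bibitem[Akian et~al.(1998)]{aqv} Akian, M., Quadrat, J.-P., and Viot, M. (1998). Duality between probability and optimization. In \emph{Idempotency}. Cambridge University Press.
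\bibitem[Blei et~al.(2017)]{blei} Blei, D. M., Kucukelbir, A., and McAuliffe, J. D. (2017). Variational inference: A review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112:859--877.
\bibitem[Brekelmans et~al.(2020)]{brek} Brekelmans, R., Masrani, V., Wood, F., Ver Steeg, G., and Galstyan, A. (2020). All in the exponential family: Bregman duality in thermodynamic variational inference. arXiv:2007.00642.
\bibitem[Cella and Martin(2025)]{cella} Cella, L. and Martin, R. (2025). Computationally efficient variational-like approximations of possibilistic inferential models. \emph{Int. J. Approx. Reason.}, 186:109506.
\bibitem[Chen et~al.(2021)]{chen} Chen, J., Lu, D., Xiu, Z., Bai, K., Carin, L., and Tao, C. (2021). Variational inference with H\"older bounds. arXiv:2111.02947.
\bibitem[Dines(1941)]{dines} Dines, L. L. (1941). On the mapping of quadratic forms. \emph{Bull. Amer. Math. Soc.}, 47:494--498.
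\bibitem[Donsker and Varadhan(1976)]{dv} Donsker, M. D. and Varadhan, S. R. S. (1976). Asymptotic evaluation of certain Markov process expectations for large time, III. \emph{Comm. Pure Appl. Math.}, 29:389--461.
\bibitem[Houssineau and Ch\'erief-Abdellatif(2026)]{hc} Houssineau, J. and Ch\'erief-Abdellatif, B.-E. (2026). From Bayes' rule to Bayes rules: Optimal information processing and axiomatic foundations beyond probability. arXiv:2607.08019.
\bibitem[Li and Turner(2016)]{li} Li, Y. and Turner, R. E. (2016). R\'enyi divergence variational inference. \emph{Advances in Neural Information Processing Systems}, 29.
\bibitem[Masrani et~al.(2019)]{tvo} Masrani, V., Le, T. A., and Wood, F. (2019). The thermodynamic variational objective. arXiv:1907.00031.
\bibitem[McMullen(1980)]{mcm} McMullen, P. (1980). Continuous translation-invariant valuations on the space of compact convex sets. \emph{Arch. Math.}, 34:377--384.
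\bibitem[Montcho et~al.(2026)]{montcho} Montcho, H., Rue, H., and Filippone, M. (2026). Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning. arXiv:2602.09061.
\bibitem[Mu et~al.(2021)]{mu21} Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89. arXiv:1906.02838.
\bibitem[Mu et~al.(2024)]{mu24} Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica}, 92. arXiv:2102.00618.
\bibitem[Ni et~al.(2026)]{ni} Ni, Y., Houssineau, J., Ong, Y.-S., and Koniusz, P. (2026). Possibilistic predictive uncertainty for deep learning. arXiv:2605.00600.
\bibitem[Schneider(1975)]{schneider} Schneider, R. (1975). A measure of convexity for compact sets. \emph{Pacific J. Math.}, 58:617--625.
\bibitem[Singh et~al.(2025)]{singh} Singh, J., Wongso, S., Houssineau, J., and Ch\'erief-Abdellatif, B.-E. (2025). Maxitive Donsker-Varadhan formulation for possibilistic variational inference. arXiv:2511.21223.
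\bibitem[Zadeh(1978)]{zadeh} Zadeh, L. A. (1978). Fuzzy sets as a basis for a theory of possibility. \emph{Fuzzy Sets and Systems}, 1:3--28.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Related Work}
\label{app:related}

\textbf{Possibilistic Variational Inference.} The closest work is \citet{singh}. Besides Theorem~\ref{thm:known}, they observe that the posterior is the only common optimizer of their two bounds, and that these bounds can be read as R\'enyi-type bounds of infinite order. \citet{hc} characterize the possibilistic update rule by axioms, whereas our axioms concern the variational objective. \citet{montcho} and \citet{ni} apply the known bounds or their gaps. \citet{cella} study a different approximation scheme, designed for inferential models. We know of no earlier classification of maxitive variational objectives.

\textbf{Thermodynamic Bounds.} In probabilistic VI, the geometric path from the candidate to the posterior was used by \citet{tvo}, and further by \citet{brek} and \citet{chen}. There, the second derivative of the log-normalizer is the variance of the log-ratio, and R\'enyi bounds are averages of the first derivative. We borrow this viewpoint, with the spectrum in place of the variance. The use of the Legendre transform as a maxitive Laplace transform is classical \citep{aqv}.

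\textbf{Additive Functionals.} For probability measures, \citet{mu24} represent monotone additive statistics as mixtures of normalized cumulant generating functions. \citet{mu21} represent additive divergences satisfying data processing as mixtures of R\'enyi divergences. Theorem~\ref{thm:shape} is a maxitive counterpart of these results. We also follow \citet{mu24} in adding an auxiliary independent problem and then cancelling it. Unlike both results, Theorem~\ref{thm:main}(iii) needs no order assumption. Its geometric model is the representation of continuous, translation-invariant, Minkowski additive functionals of planar convex bodies by the surface area measure \citep[see][]{mcm}. Our sets need not be convex, closed or bounded, and our topology permits a jump of $K$ at $0$, so we give a direct proof. It uses a convexification identity that goes back at least to \citet{schneider}, and a construction modelled on the entropic value-at-risk \citep{evar}.

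\section{Proofs}
\label{app:proofs}

\subsection{Properties of the Spectrum}

The \emph{range} of an instance is $S\doteq\{(X(\theta),\log g(\theta)):\theta\in\Theta\}\subseteq\R^2$. Let $R\doteq\{0\}\times(-\infty,0]$. We use the kernel
\begin{equation}
\label{eq:G}
\begin{aligned}
G_t(s)&\doteq(t-s)_+-(1-t)(-s)_+-t(1-s)_+\\
&=(s-t)_+-(1-t)s_+-t(s-1)_+ .
\end{aligned}
\end{equation}
It vanishes for $t\in\{0,1\}$. Otherwise it is a tent function of constant sign:
\begin{equation}
\label{eq:tent}
G_t(s)=\begin{cases}
\big(\min\{s-t,\;|t|(1-s)\}\big)_+,&t<0,\\
-\big(\min\{(1-t)s,\;t(1-s)\}\big)_+,&0<t<1,\\
\big(\min\{(t-1)s,\;t-s\}\big)_+,&t>1.
\end{cases}
\end{equation}
From \eqref{eq:tent} one reads that $K_t=U-G_t/t$ for all $t\ne0$.

\begin{lemma}
\label{lem:spectrum}
Every instance has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=.1em]
\item $\overline{\conv}(S+R)=\{(x,y):y\le-J(x)\}$ and $J^\dagger=\Gamma$. In particular, $J$ is finite on $(a,b)$ and infinite outside $[a,b]$.
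\item For every $t\in\R$,
\begin{equation}
\label{eq:green}
\log\sup_\Theta g^{1-t}(\gs)^t=\Gamma(t)-t\log Z=\int G_t\dd\sigma .
\end{equation}
If $\Gamma$ is finite everywhere, then $\sigma=\Gamma''$ in the sense of distributions.
\item If the instance is bounded or $K$ is one-sided, then \eqref{eq:def} is well defined and
\begin{equation}
\label{eq:signed}
\CBO_K(g)=\log Z-\int(K-U)\dd\sigma .
\end{equation}
\item $\sigma=0$ if and only if $g=\gs$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\overline{\conv}(S+R)$ is nonempty, closed, convex, stable under downward translation, and contained in $\{y\le0\}$. It therefore equals $\{y\le-\tilde J(x)\}$ for a proper, lower semicontinuous, convex function $\tilde J$. The supremum of $tx+y$ over this set equals its supremum over $S$, so $\tilde J^\dagger=\Gamma$. The Fenchel-Moreau theorem gives $\tilde J=J$.

(iv) We have $\sigma=0$ if and only if $X$ is constant. As $\sup g=1$, this means $g=\gs$. In that case $a=b=\log Z$ and $\Gamma(t)=t\log Z$, so (ii) and (iii) hold. Assume from now on that $a<b$.

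(ii) Fix $x\in(a,b)$. The concave function $y\mapsto ty-J(y)$ has right derivative $t-\tau$, and its supremum over $(a,b)$ is $\Gamma(t)$. Integrating from $x$ in the direction in which it increases gives
\begin{equation}
\label{eq:climb}
\Gamma(t)=tx-J(x)+\int_x^b(t-\tau(y))_+\dd y+\int_a^x(\tau(y)-t)_+\dd y ,
\end{equation}
where at most one integral is nonzero. The integrals are finite for $t=0$ and $t=1$. Forming $\Gamma(t)-(1-t)\Gamma(0)-t\Gamma(1)$ and using the two expressions in \eqref{eq:G} gives \eqref{eq:green}. If $\Gamma$ is finite, then $\int|G_t|\dd\sigma=|\Gamma(t)-t\log Z|$ is locally bounded in $t$. Since $\partial_t^2G_t(s)=\delta_s$, Fubini's theorem gives $\int\psi''\Gamma\dd t=\int\psi\dd\sigma$ for every test function $\psi$.

(iii) Subtracting \eqref{eq:climb} at $t=0$ from \eqref{eq:climb} at $t=1$ gives
\[
\log Z=x+\int_x^b\big(1-U(\tau(y))\big)\dd y-\int_a^xU(\tau(y))\dd y ,
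\]
with both integrals finite. The function $(K-U)\circ\tau$ is integrable on $(a,b)$ or has constant sign. We may therefore subtract its integral from both sides, which gives \eqref{eq:signed}.
\end{proof}

Equations \eqref{eq:green} and \eqref{eq:signed} give $\CBO_{K_t}=\Gamma(t)/t$, as claimed in Section~\ref{sec:main}.

We describe a finite instance by listing its points $(X,-\log g)$. Any finite list whose smallest second coordinate is $0$ defines an instance. By Lemma~\ref{lem:spectrum}(i), the graph of $J$ is the lower convex hull of the list. An edge of slope $s$ and horizontal length $m$ contributes $m\delta_s$ to $\sigma$. In particular, the two-point instance
\[
P_s\doteq\{(0,(-s)_+),\,(1,s_+)\}
\]
has spectrum $\delta_s$.

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}
\label{app:direct}

\begin{proof}[Proof of (i)]
Equation \eqref{eq:signed} gives the direction of each bound and the gap \eqref{eq:gap}. The gap vanishes at $\gs$ by Lemma~\ref{lem:spectrum}(iv). On $P_s$, we have $\CBO_K-\log Z=U(s)-K(s)$ for any profile. Thus \eqref{eq:max} fails if $K(s)<U(s)$ for some $s$, and \eqref{eq:min} fails if $K(s)>U(s)$ for some $s$.
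\end{proof}

To recover the optimizers in Theorem~\ref{thm:known}, note that for $t<0$ the kernel $G_t$ is nonnegative, and positive exactly on $(t,1)$. By \eqref{eq:green}, $\sigma((-\infty,1))=0$ if and only if $g\le(\gs)^{|t|/(1+|t|)}$ for all $t<0$, that is, $g\preceq\gs$. Likewise, $\sigma((0,\infty))=0$ if and only if $\gs\le g^{(t-1)/t}$ for all $t>1$, that is, $\gs\preceq g$.

\begin{proof}[Proof of (ii)]
If $K-U$ has no zero, an optimizer has $\sigma=0$ and so equals $\gs$. If $K(s)=U(s)$, the candidate in $P_s$ is an optimizer different from the posterior.

For \eqref{eq:stab}, assume the gap is finite and let $m\doteq\sigma([-r,1+r])\le D_K(g\,\|\,\gs)/c_r$. Both $G_{1+r}$ and $G_{-r}$ are at most $r\mathbf 1_{[-r,1+r]}$. Hence \eqref{eq:green} gives $g^{-r}(\gs)^{1+r}\le e^{rm}$ and $g^{1+r}(\gs)^{-r}\le e^{rm}$ pointwise. The first inequality implies
\[
\gs-g\le\gs\log\frac{\gs}{g}\le\gs\Big(m+\frac1r\log\frac1{\gs}\Big)\le m+\frac1{er}.
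\]
The second gives the same bound for $g-\gs$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:converse}

We first show that $\log Z-B$ depends only on the spectrum. We then realize all spectra with one fixed candidate, which lets us transfer (A4) to a continuity property on measures.

\begin{lemma}
\label{lem:reduce}
If $B$ satisfies (A1)--(A3), then $\log Z-B(P)=F(\sigma)$ on bounded instances, for a function $F$ of the spectrum that satisfies $F(\sigma+\sigma')=F(\sigma)+F(\sigma')$.
\end{lemma}

\begin{proof}
\emph{Step 1: $B$ depends only on the range.} Let $P$ and $P'$ have the same range. Choose an infinite set $\Omega$ at least as large as both parameter sets, and let $P_\Omega\doteq(\Omega,1,1)$. Then $B(P_\Omega)=0$ by (A2). In both $P\otimes P_\Omega$ and $P'\otimes P_\Omega$, every point of the range has exactly $|\Omega|$ preimages. These two instances are thus relabellings of each other, and (A1) and (A3) give $B(P)=B(P')$.

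The ranges of bounded instances are the nonempty sets $S\subseteq\R^2$ on which $x$ is bounded and $\sup y=0$. Indeed, such a set is the range of $(S,e^{x+y},e^y)$. We now write $B(S)$, so that (A3) reads $B(S+S')=B(S)+B(S')$.

\emph{Step 2: $B$ depends only on $\Gamma$.} The set $R$ is the range of an instance with $w=g$. Hence $B(R)=0$ and $B(S+R)=B(S)$.

Let $C\doteq\conv S$. By Carath\'eodory's theorem, each point of $3C$ is $\sum_{i=1}^3\lambda_iz_i$ with $z_i\in S$, $\lambda_i\ge0$ and $\sum_i\lambda_i=3$. Some $\lambda_i$ is at least $1$, and subtracting that $z_i$ leaves a point of $2C$. Therefore $S+C+C=C+C+C$. As $B$ is finite, cancellation gives $B(S)=B(C)$.

The open square $Q\doteq(0,1)\times(-1,0)$ is also a range, and $S+Q=\overline S+Q$. Thus $B(S)=B(\overline S)$. Applying these three reductions in turn gives $B(S)=B(\overline{\conv}(S+R))$. By Lemma~\ref{lem:spectrum}(i), this depends only on $\Gamma$.

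\emph{Step 3.} By (A2), $B(\{(c,0)\})=c$. Translating the range by $(-\log Z,0)$ therefore changes $B$ into $B-\log Z$. It changes $\Gamma(t)$ into $\Gamma(t)-t\log Z$, which is determined by $\sigma$ through \eqref{eq:green}. This defines $F$. Finally, $\Gamma$ adds under products, and so do $\log Z=\Gamma(1)$ and $\sigma=\Gamma''$. Hence $F$ is additive.
\end{proof}

For a finite nonnegative Borel measure $\rho$ on $\R$, put
\[
\Gamma_\rho(t)\doteq\int G_t\dd\rho,\qquad L_\rho(t)\doteq\frac{\Gamma_\rho(t)}t=\int(U-K_t)\dd\rho\quad(t\ne0).
\]

\begin{lemma}
\label{lem:realize}
Let $\Theta_0\doteq\{+,-\}\times(0,\infty)$ and $g_0(\pm,r)\doteq e^{-r}$. For every finite measure $\rho$ there is a bounded function $X_\rho$ on $\Theta_0$ such that $(\Theta_0,e^{X_\rho}g_0,g_0)$ has $Z=1$ and spectrum $\rho$. Moreover, $\|X_\rho-X_{\rho'}\|_\infty\le\|L_\rho-L_{\rho'}\|_\infty$.
\end{lemma}

\begin{proof}
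For each $s$, the map $t\mapsto G_t(s)$ is convex and $1$-Lipschitz, with slopes $U(s)-1$ and $U(s)$. So $\Gamma_\rho$ is convex and Lipschitz, vanishes at $0$ and $1$, and has $\Gamma_\rho''=\rho$. Its transform $J_\rho\doteq\Gamma_\rho^\dagger$ has bounded domain and infimum $-\Gamma_\rho(0)=0$. Define
\[
X_\rho(+,r)\doteq\inf_{t>0}\Big\{L_\rho(t)+\frac rt\Big\},\qquad X_\rho(-,r)\doteq\sup_{t<0}\Big\{L_\rho(t)+\frac rt\Big\}.
\]
For $r>0$, the condition $J_\rho(x)\le r$ means that $tx\le\Gamma_\rho(t)+r$ for all $t$. Hence
\[
\{x:J_\rho(x)\le r\}=[X_\rho(-,r),X_\rho(+,r)].
\]
This set is nonempty and lies in the domain of $J_\rho$, so $X_\rho$ is bounded. The Lipschitz estimate follows directly from the definition of $X_\rho$.

Let $\Gamma(t)=\sup_{\pm,r}\{tX_\rho(\pm,r)-r\}$. Since $J_\rho(X_\rho(\pm,r))\le r$, we have $\Gamma\le\Gamma_\rho$. Conversely, if $J_\rho(x)<r$, then $tx\le\max_\pm tX_\rho(\pm,r)$, and so $\Gamma(t)\ge tx-r$. Taking the supremum over such $(x,r)$ gives $\Gamma\ge J_\rho^\dagger=\Gamma_\rho$. Thus $\Gamma=\Gamma_\rho$, which gives $\log Z=0$ and $\sigma=\rho$.
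\end{proof}

For finite measures, write $\rho_n\Rightarrow\rho$ if $\int f\dd\rho_n\to\int f\dd\rho$ for every regular profile $f$. Equivalently, the restrictions to each of $(-\infty,0)$, $\{0\}$ and $(0,\infty)$ converge weakly on that space.

\begin{lemma}
\label{lem:top}
$\rho_n\Rightarrow\rho$ if and only if $L_{\rho_n}\to L_\rho$ uniformly on $\R\setminus\{0\}$.
\end{lemma}

\begin{proof}
For each $s$, the map $t\mapsto K_t(s)$ is continuous and nonincreasing on the compact intervals $[-\infty,0^-]$ and $[0^+,+\infty]$. So $L_\rho$ extends to a continuous nondecreasing function on each of them.

If $\rho_n\Rightarrow\rho$, then $L_{\rho_n}\to L_\rho$ pointwise on both intervals, endpoints included, because every $U-K_t$ is regular. Pointwise convergence of monotone functions to a continuous limit on a compact interval is uniform.

Conversely, uniform convergence implies convergence of the values at $-\infty$, $0^-$, $0^+$ and $+\infty$. Their successive differences are the masses of $(-\infty,0)$, $\{0\}$ and $(0,\infty)$, so these masses converge. Also $\Gamma_{\rho_n}\to\Gamma_\rho$ locally uniformly, so $\rho_n\to\rho$ as distributions. As the masses are bounded, this gives vague convergence on each open half-line. Vague convergence together with convergence of the total mass is weak convergence.
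\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $K$ be regular. By \eqref{eq:signed} and the additivity of $\log Z$ and $\sigma$, the objective $\CBO_K$ satisfies (A1)--(A3). If $\|\log w_n-\log w\|_\infty=\varepsilon_n\to0$, then $|\Gamma_n(t)-\Gamma(t)|\le\varepsilon_n|t|$. Hence $\log Z_n\to\log Z$ and, by \eqref{eq:green}, $\|L_{\sigma_n}-L_\sigma\|_\infty\le2\varepsilon_n$. Lemma~\ref{lem:top} gives $\sigma_n\Rightarrow\sigma$, which proves (A4).

Now let $B$ satisfy (A1)--(A4), and take $F$ from Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:realize}, $F$ is defined on all finite measures. If $\rho_n\Rightarrow\rho$, then Lemmas~\ref{lem:top} and~\ref{lem:realize} give $X_{\rho_n}\to X_\rho$ uniformly, so $F(\rho_n)\to F(\rho)$ by (A4).

Put $\phi(s)\doteq F(\delta_s)$. The map $m\mapsto F(m\delta_s)$ is additive and continuous on $[0,\infty)$, so it equals $m\phi(s)$. If $s_n\to s\ne0$, then $\delta_{s_n}\Rightarrow\delta_s$, so $\phi$ is continuous away from $0$. If we had $|\phi(s_n)|\to\infty$ along some sequence, then $\rho_n\doteq\delta_{s_n}/|\phi(s_n)|\Rightarrow0$ while $|F(\rho_n)|=1$, contradicting $F(0)=0$. Thus $\phi$ is a regular profile.

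By additivity, $F(\rho)=\int\phi\dd\rho$ for finitely supported $\rho$. For general $\rho$, choose Borel maps $q_n:\R\to\R$ with finite range, $q_n(0)=0$ and $q_n(s)\to s$ for all $s$. The images $\rho_n$ of $\rho$ under $q_n$ satisfy $\rho_n\Rightarrow\rho$ by dominated convergence. Hence $F(\rho)=\int\phi\dd\rho$ for all $\rho$. By \eqref{eq:signed}, $B=\CBO_K$ with $K=U+\phi$. The value of $B$ on $P_s$ determines $K(s)$, so $K$ is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape} and Corollary~\ref{cor:explicit}}

Both necessity proofs use the following instances. Let $\epsilon\in\{+1,-1\}$, $0\le\epsilon s_1<\epsilon s_2$, $p\in(0,1)$ and $\bar s\doteq ps_1+(1-p)s_2$. In the coordinates $(X,-\log g)$, put
\[
O\doteq(0,0),\qquad M\doteq\epsilon\,(p,ps_1),\qquad N\doteq\epsilon\,(1,\bar s).
\]
Then $\{O,M,N\}$ has spectrum $p\delta_{s_1}+(1-p)\delta_{s_2}$, and $\{O,N\}$ has spectrum $\delta_{\bar s}$. Adding a point vertically above an existing one does not change the spectrum.

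Both sufficiency proofs use two standard representations. A bounded convex function $f$ on $(c,\infty)$ satisfies
\begin{equation}
\label{eq:convex}
f(s)=f(\infty)+\int_{(c,\infty)}(t-s)_+\,f''(\mathrm dt),
\end{equation}
and there is a mirror formula on $(-\infty,c)$. A concave function $f$ on $(0,1)$ that tends to $0$ at both ends satisfies Green's formula $f(s)=\int_{(0,1)}|G_t(s)|\,|f''|(\mathrm dt)$.

\begin{proof}[Proof of Theorem~\ref{thm:shape}(i)]
Monotonicity means that $\CBO_K=b-\int K\dd\sigma$ is nondecreasing in $X$ for fixed $g$. On $P_s$ its value is $1-K(s)$. Comparison with $X\equiv0$ and $X\equiv1$ gives $0\le K(s)\le1$.

In $\{O,M,N\}$, move $M$ horizontally to $(0,p|s_1|)$. This preserves $g$ and $b$, and changes the spectrum to $\delta_{\bar s}$. For $\epsilon=+1$ the move lowers $X$, so $K(\bar s)\ge pK(s_1)+(1-p)K(s_2)$. For $\epsilon=-1$ it raises $X$ and gives the reverse inequality. Hence $K$ is concave on $[0,\infty)$ and convex on $(-\infty,0]$.

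Conversely, suppose that $K$ has this shape and $0\le K\le1$. Let $\nu\doteq|K''|$ on $\R\setminus\{0\}$. Applying \eqref{eq:convex} to $-K$ on $(0,\infty)$, and its mirror to $K$ on $(-\infty,0)$, gives
\begin{align*}
K={}&K(-\infty)\,K_{-\infty}+\big(1-K(\infty)\big)K_{+\infty}+\big(K(0)-K(0^-)\big)K_{0^-}\\
&+\big(K(0^+)-K(0)\big)K_{0^+}+\int K_t\,|t|\,\nu(\mathrm dt).
\end{align*}
All weights are nonnegative. The measure $|t|\nu(\mathrm dt)$ has mass $K(0^-)-K(-\infty)$ on $t<0$ and mass $K(\infty)-K(0^+)$ on $t>0$, so the weights sum to one. For such a mixture, $\CBO_K$ is the same mixture of the objectives $\Gamma(t)/t$ and their limits. Each of these is nondecreasing in $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(ii)]
Let $\phi\doteq|K-U|$.

\emph{Necessity.} At $M$ we have $\log g=-p|s_1|$ and $\log w=\epsilon p(1-s_1)$. Both are nonpositive if $\epsilon=-1$, or if $\epsilon=+1$ and $s_1\ge1$. In these cases, the marginal of $\{O,M,N\}$ that merges $M$ with $O$ is $\{O,N\}$. Data processing gives $\phi(\bar s)\le p\phi(s_1)+(1-p)\phi(s_2)$. This is convexity on $(-\infty,0]$ and on $[1,\infty)$.

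For $0\le s_1<s_2\le1$, let $O'\doteq(0,ps_1)$ and $N'\doteq(1,ps_1+1-p)$. These points lie on or above $O$ and $N$, so the four-point instance $\{O,N,O',N'\}$ has spectrum $\delta_{\bar s}$. Merging $O'$ with $N'$ gives a point with $\log g=-ps_1$ and $\log w=p-ps_1$, which is $M$. Data processing now gives $p\phi(s_1)+(1-p)\phi(s_2)\le\phi(\bar s)$. This is concavity on $[0,1]$.

\emph{Sufficiency.} Call a nonnegative Borel function $f$ \emph{admissible} if, on all instances, $\int f\dd\sigma$ is additive under products and does not increase under marginalization. Admissibility is preserved by nonnegative mixtures and increasing limits.

Each $|G_t|$ is admissible. Indeed, $\Gamma(t)-t\log Z$ is additive, and by \eqref{eq:green} it is nonpositive for $t\in[0,1]$ and nonnegative otherwise. Marginalization preserves $Z$. For $t\in[0,1]$ it can only increase $\Gamma(t)$, since $g^T\circ T\ge g$ and $w^T\circ T\ge w$. For $t>1$, taking suprema over the fibres of $T$ in $w^t\le e^{\Gamma(t)}g^{t-1}$ shows that it can only decrease $\Gamma(t)$. For $t<0$, the same follows from $g^{1-t}\le e^{\Gamma(t)}w^{-t}$.

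The following are increasing limits, and so are admissible:
\[
U=\lim_{t\to\infty}\frac{G_t}{t-1},\qquad1-U=\lim_{t\to-\infty}\frac{G_t}{|t|},\qquad V_+\doteq(1-U)\mathbf 1_{(0,\infty)}=\lim_{t\downarrow0}\frac{|G_t|}t .
\]
The function $V_-\doteq(1-U)\mathbf 1_{[0,\infty)}$ is the decreasing limit of $G_t/|t|$ as $t\uparrow0$. Here too the integrals converge on every instance. If $\sigma((-\infty,0))=0$, they all equal $\int V_-\dd\sigma$. Otherwise $t_0\doteq\tau(y)<0$ for some $y$. Then $\Gamma(t_0)=t_0y-J(y)$ is finite, so $G_{t_0}$ is $\sigma$-integrable and dominated convergence applies. Thus $V_-$ is admissible.

Now let $\phi$ have the stated shape, and put $\nu\doteq|\phi''|$ on $\R\setminus\{0,1\}$. We claim that
\begin{equation}
\label{eq:mix}
\begin{aligned}
\phi={}&\phi(-\infty)(1-U)+\phi(\infty)U+\big(\phi(0)-\phi(0^-)\big)V_-\\
&+\big(\phi(0^+)-\phi(0)\big)V_++\int|G_t|\,\nu(\mathrm dt).
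\end{aligned}
\end{equation}
On $(1,\infty)$ and $(-\infty,0)$, this is \eqref{eq:convex} and its mirror. It extends to $s=1$ by continuity of $\phi$, and to $s=0$ thanks to the term $V_-$. On $(0,1)$, the terms with $U$ and $t>1$ sum to $\phi(1)s$. The terms with $1-U$, $V_\pm$ and $t<0$ sum to $\phi(0^+)(1-s)$. The remaining integral is Green's formula for $\phi(s)-\phi(1)s-\phi(0^+)(1-s)$. This proves \eqref{eq:mix}. Convexity and concavity give $\phi(0^-)\le\phi(0)\le\phi(0^+)$, so all coefficients are nonnegative and $\phi$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(iii)]
The terms $V_\pm$ in \eqref{eq:mix} now vanish. With the convention $0\cdot\infty=0$,
\[
D_K(g\,\|\,\gs)=\phi(-\infty)(\log Z-a)+\phi(\infty)(b-\log Z)+\int|\Gamma(t)-t\log Z|\,\nu(\mathrm dt).
\]
The map $T_n\doteq(\lceil ng\rceil,\lceil n\gs\rceil)$ has finite range. The functions $g^{T_n}\circ T_n$ and $(\gs)^{T_n}\circ T_n$ are uniformly within $1/n$ of $g$ and $\gs$. Let $a_n,b_n,\Gamma_n$ refer to $P^{T_n}$. Pointwise convergence to positive limits gives $\limsup a_n\le a$, $\liminf b_n\ge b$ and $\liminf\Gamma_n(t)\ge\Gamma(t)$ for all $t$. For $t\in(0,1)$, uniform convergence gives $\Gamma_n(t)\to\Gamma(t)$. By Fatou's lemma, the lower limit of the gaps of $P^{T_n}$ is at least the gap of $P$. By (ii), no marginal has a larger gap than $P$. The last assertion follows because finite instances are bounded.
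\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Integrating \eqref{eq:tent} gives
\[
\int_0^\infty e^{-u}\big(G_{-u}(s)+G_{1+u}(s)\big)\dd u=\phi_+(s),\qquad\int_0^1G_t(s)\dd t=-\tfrac12\big(s(1-s)\big)_+ .
\]
By \eqref{eq:green} and Tonelli's theorem, $\mathcal B_\pm(g)=\log Z\pm\int\phi_\pm\dd\sigma$. The functions $\phi_\pm$ are bounded, continuous and strictly positive. They are concave on $[0,1]$ and convex on each of the two adjacent half-lines. Theorems~\ref{thm:main} and~\ref{thm:shape}(ii) now give all the claims.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:exp}}
\label{app:exp}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Up to a constant, $X(\theta)=v^{\intercal}\theta$, so $a=-\infty$ and $b=+\infty$. By the definition of $A^\dagger$,
\[
\Gamma(t)=t\log Z+A^\dagger(\lambda+tv)-(1-t)A^\dagger(\lambda)-tA^\dagger(\lambda^\star).
\]
This is finite for all $t$, so Lemma~\ref{lem:spectrum}(ii) gives $\sigma(\mathrm dt)=v^{\intercal}\nabla^2A^\dagger(\lambda+tv)\,v\dd t$. It remains to apply \eqref{eq:gap}. In the normal case, $A(\theta)=\frac12\theta^{\intercal}\Sigma^{-1}\theta$, $\lambda=\Sigma^{-1}\mu$ and $\nabla^2A^\dagger=\Sigma$.
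\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Taking the product with a one-point instance, we may assume that $Z=1$. Step 1 of Lemma~\ref{lem:reduce} uses neither boundedness nor finiteness of $B$, so $B$ depends only on the range $S$. After centring at the common mean, $S$ is the image of $\R^d$ under a pair of real quadratic forms. Such an image is a cone containing the origin, and it is convex by the theorem of \citet{dines}. Hence $S+S=S$, and (A3) gives $B(S)=2B(S)$. So $B(S)$ is zero or infinite.
\end{proof}

\end{document}
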